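\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence of the regularized Gauss-Newton method for singular analytic systems of equations: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gauss-Newton method with Levenberg-Marquardt regularization for a real analytic system $F(x)=0$, with no hypothesis on the rank of the derivative and no error bound. We prove that the parameter $\mu=c\|F(x)\|^{\delta}$, where $c>0$ and $\delta\geq 0$, gives local convergence at every zero of every such system if and only if $\delta\leq 1$. In the critical case $\delta=1$ the constant $c$ is arbitrary, so the method need not decrease the residual. Convergence follows from a semi-local theorem, with non-explicit constants, which asks only for a small initial residual and for bounded parameters and multipliers. It includes a polynomial rate. For every $\delta>1$ and $c>0$ we construct a polynomial system of two equations in three unknowns for which every choice $0\leq\mu\leq c\|F(x)\|^\delta$ fails on an open set of starting points that accumulates at a zero.
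\end{abstract}

\section{Introduction}\label{sec:int}

Let $\Omega\subseteq\R^n$ be open and let $F:\Omega\to\R^m$ be continuously differentiable. We are concerned with the {\it system of nonlinear equations}
\begin{equation}\label{eq:sys}
F(x)=0
\end{equation}
and with the Gauss-Newton method $x_{k+1}=x_k-F'(x_k)^\dagger F(x_k)$, where $\dagger$ stands for the Moore-Penrose inverse. Gon\c calves and Oliveira \cite{GO}, continuing the work in \cite{Haussler,LHW}, gave a semi-local analysis of this method under a majorant condition, for the class of systems such that
\begin{equation}\label{eq:haus}
\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\leq\kappa\|x-y\|
\end{equation}
for some $0\leq \kappa<1$ and all $x,y$. Their hypotheses force $F'$ to have constant rank on the ball that contains the iterates. Constant rank is also assumed in \cite{DK}, and it is assumed along the solution set in \cite{Zeng}.

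When the rank drops, the usual remedy is the regularization of Levenberg and Marquardt. We write it as
\begin{equation}\label{eq:LM}
x_{k+1}=x_k-F'(x_k)^Ty_k,\qquad \big(F'(x_k)F'(x_k)^T+\mu_kI\big)y_k=F(x_k),
\end{equation}
where $\mu_k\geq0$ is the {\it parameter} and $y_k\in\R^m$ is the {\it multiplier}. For $\mu_k>0$ this is the step $-(F'^TF'+\mu_kI)^{-1}F'^TF$, and for $\mu_k=0$ it is the Gauss-Newton step. The standard choice is
\begin{equation}\label{eq:rule}
\mu_k=c\,\|F(x_k)\|^\delta .
\end{equation}
Yamashita and Fukushima \cite{YF}, for $\delta=2$, and Fan and Yuan \cite{FY}, for $1\leq\delta\leq2$, obtained local quadratic convergence under the local error bound $\dist(x,F^{-1}(0))\leq C\|F(x)\|$; see the survey \cite{FIS}. Other analyses rest on a tangential cone condition \cite{Hanke}, or on H\"older subregularity with an exponent in the parameter that is small enough for the system at hand \cite{AAFV}. Finally, if $\delta<1$, or if $\delta=1$ and $c$ is large compared with the Lipschitz constant of $F'$, then the steps near a zero decrease the residual (see \cite{Nesterov,MOT}). For descent methods on analytic problems, convergence is derived from the \L ojasiewicz inequality \cite{AMA,BP}.

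These results do not say which of the quadratically convergent rules can be trusted at an arbitrary singular zero. Descent arguments cannot decide this. For $F(s,u)=u^2+s^4$, $\delta=1$ and small $c$, one step from $(s,\sqrt c\,s^2)$ multiplies the residual by about $4/(25c)$, however small $s\neq0$ is.

We answer the question for analytic systems: {\it the rule \eqref{eq:rule} is locally convergent at every zero of every real analytic system if and only if $\delta\leq1$, whatever the value of $c>0$.} So the exponent $\delta=1$ is safe with any coefficient, while the rule of Yamashita and Fukushima is not. The positive half is a case of a semi-local theorem for \eqref{eq:LM} with bounded $\mu_k$ and $y_k$ and small $\|F(x_0)\|$. That theorem also applies to Nesterov's modified Gauss-Newton method with an arbitrary coefficient, and to the pure Gauss-Newton method as long as the derivative is surjective and Kantorovich's quantity stays below any prescribed bound.

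As in \cite{GO}, convergence is proved through an auxiliary function, but here it is a function $V$ of $n$ variables. If $F$ is homogeneous of degree $d$, Euler's identity $F'(x)x=dF(x)$ makes $\|x\|^2$ a Lyapunov function for \eqref{eq:LM}. We construct, for every analytic $F$, a function $V$ with a generalized gradient $\xi$ such that
$$
F'(x)\xi(x)=\log(1/\|F(x)\|)\,F(x)+O(\|F(x)\|),
$$
and whose curvature at the scale $t$ is at most $\log(1/t)+O(1)$. The tools are normal crossings and Mostowski's Lipschitz stratifications \cite{Mos,Par94}. The latter were applied to subgradient sequences by Lai and Song \cite{LS}; see also \cite{CS}. Controlling iterates by a function whose gradient is tangent to given sets is an idea of Kirchheim, Kopeck\'a and M\"uller \cite{KKM}, who treated projections onto linear subspaces. Our use of convex sets of admissible gradients is in the spirit of \cite{Fef}, and the map $v\mapsto v\log(1/\|v\|)$ goes back to \cite{KP}.

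Sect.~\ref{sec:not} collects the notation and the results that we quote. The semi-local theorem is stated and proved in Sect.~\ref{sec:main}, and its sharpness is shown in Sect.~\ref{sec:div}. Sect.~\ref{sec:ec} contains special cases, among them the class \eqref{eq:haus} without a rank condition.

\subsection{Notation and auxiliary results}\label{sec:not}

All norms are Euclidean. We write $B[a,r]$ for the closed ball of center $a$ and radius $r$, and $\BB(r):=B[0,r]$. Sums of sets are Minkowski sums. The letter $C$ denotes positive constants that may change from line to line and never depend on the points under consideration. We set
$$
\ell(t):=\log(1/t),\qquad \Psi(v):=\ell(\|v\|)\,v,\qquad \psi(v):=\tfrac12\|v\|^2\big(\ell(\|v\|)+\tfrac12\big),
$$
with $\Psi(0)=0$ and $\psi(0)=0$. Thus $\nabla\psi=\Psi$. We also set
$$
e_\psi(u,v):=\psi(u+v)-\psi(u)-\langle\Psi(u),v\rangle-\psi(v).
$$

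\begin{lemma}\label{lem:psi}
For all vectors $u,v$,
\begin{gather}
\|\Psi(u+v)-\Psi(u)-\Psi(v)\|\leq3(\|u\|+\|v\|),\label{eq:quasi}\\
-3\|v\|(\|u\|+\|v\|)\leq e_\psi(u,v)\leq2\|v\|^2.\label{eq:epsi}
\end{gather}
\end{lemma}
\begin{proof}
If $\|w\|\leq R$, then $\|\Psi(w)-\ell(R)w\|=\|w\|\log(R/\|w\|)\leq R$. Taking $R=\|u\|+\|v\|$ and $w=u,\,v,\,u+v$ gives \eqref{eq:quasi}. The lower bound in \eqref{eq:epsi} follows, because $e_\psi(u,v)=\int_0^1\langle\Psi(u+tv)-\Psi(u)-\Psi(tv),v\rangle\,dt$.

For the upper bound, let $t_0$ minimize $\|u+tv\|$ on $[0,1]$. Then $\|u+tv\|\geq|t-t_0|\,\|v\|$ on $[0,1]$. Since $\nabla^2\psi(w)\preceq\ell(\|w\|)I$ for $w\neq0$, Taylor's formula gives
$$
e_\psi(u,v)+\psi(v)\leq\|v\|^2\int_0^1(1-t)\big(\ell(\|v\|)+\ell(|t-t_0|)\big)dt\leq\psi(v)+2\|v\|^2.\qedhere
$$
\end{proof}

The next three results are quoted from subanalytic geometry, for which we refer to \cite{BM}. A partition is {\it compatible} with a set if each of its pieces is contained in that set or disjoint from it.

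\begin{lemma}[Kurdyka \cite{Kur}]\label{lem:cells}
A compact subanalytic set has a finite partition into subanalytic smooth submanifolds, called cells, which is compatible with any given finite family of subanalytic sets and has the following property. Two points $x,y$ of a cell are joined in that cell by a piecewise smooth path of length at most $C\|x-y\|$.
\end{lemma}

\begin{lemma}[Lipschitz stratification \cite{Par94,NV}]\label{lem:lip}
Let $X\subset\R^N$ be compact and subanalytic, and consider finitely many subanalytic subsets of $X$, one of which is a point. There are compact subanalytic sets $\emptyset\neq L^0\subseteq\dots\subseteq L^N=X$ with the following properties.
\begin{itemize}
\item[{\bf i)}] Each $L^j\setminus L^{j-1}$ is empty or a smooth $j$-dimensional submanifold. The connected components of these manifolds, called strata, form a partition compatible with the given subsets.
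\item[{\bf ii)}] If $j\geq1$ and $W$ is compact with $L^{j-1}\subseteq W\subseteq L^j$, then every $\lambda$-Lipschitz vector field on $W$ tangent to the strata extends to a $C\lambda$-Lipschitz vector field on $X$ tangent to the strata.
\end{itemize}
\end{lemma}

Item {\bf ii} is the characterization of Lipschitz stratifications in \cite[Proposition 1.5]{Par88}, applied successively in the dimensions $j,\dots,N$.

\begin{lemma}[{\cite[Theorem 0.1 and Section 4]{BM}}]\label{lem:nc}
Let $\Gamma\subset\R^q$ be compact and subanalytic, and let $g_1,\dots,g_s$ be linear functions on $\R^q$. There are a compact analytic manifold and an analytic map $\varphi$ from it onto $\Gamma$ with the following property. Near each point there are coordinates in which every $g_i\circ\varphi$ is either identically zero or a monomial times a nonvanishing analytic function.
\end{lemma}

\section{Semi-local analysis for the regularized Gauss-Newton method}\label{sec:main}

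We begin with the statement of the convergence theorem. For its proof, we first partition a neighborhood of a zero, then build the auxiliary function one piece of the partition at a time, and finally follow this function along the iterates.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq\R^n$ be open and let $F:\Omega\to\R^m$ be analytic or, more generally, have a locally Lipschitz derivative and a subanalytic graph. Take a compact set $D\subset\Omega$ and $M>0$. There exist $\beta,\gamma,C_0>0$, depending only on $F$, $D$ and $M$, with the following property. Suppose that
$$
x_0\in D,\qquad\|F(x_0)\|\leq\beta,
$$
and that $\{x_k\}$ is generated by \eqref{eq:LM}, where at every step
\begin{itemize}
\item[{\bf h1)}] $\|y_k\|\leq M$;
\item[{\bf h2)}] $0\leq\mu_k\leq M$.
\end{itemize}
Then $\{x_k\}$ stays in $\Omega$, converges to a point $x_*$ with $F(x_*)=0$, and
\begin{equation}\label{eq:main}
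\|x_k-x_0\|\leq C_0\|F(x_0)\|^\gamma,\qquad\|x_k-x_*\|\leq C_0(k+1)^{-\gamma/2},\qquad k=0,1,\ldots
\end{equation}
If, in addition, $\mu_k\leq M\|F(x_k)\|$ for all $k$, then
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\|F(x_k)\|\leq C_0\|F(x_0)\|^{2\gamma}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:mult}
Since $\mu_k\|y_k\|\leq\|F(x_k)\|$, condition {\bf h1} holds whenever $\mu_k\geq\|F(x_k)\|/M>0$. Nothing is required of the singular values of $F'$, and the matrices in \eqref{eq:LM} may be arbitrarily ill-conditioned.
\end{remark}

\begin{remark}
The rate cannot be independent of the system. For $F(x)=x^d$, $d\geq3$, $\mu_k=|F(x_k)|$ and small $x_0>0$, we have $x_{k+1}=x_k-(d+o(1))x_k^{d-1}$, so $x_k$ is of order $k^{-1/(d-2)}$.
\end{remark}

By compactness, the points of $D$ with small residual lie in finitely many prescribed neighborhoods of zeros of $F$. It is therefore enough to prove the theorem for $D=B[\bar x,r_0]$, where $\bar x$ is a zero and $r_0$ is small. For the rest of this section we fix $\bar x$, put $N:=n+m$, and let $X\subset\R^N$ be the closed ball of center $(\bar x,0)$ and diameter $1/e$. We choose $r_0$ so that $U:=B[\bar x,3r_0]\subset\Omega$ and the sets
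$$
H:=U\times\{0\},\qquad G:=\{(x,F(x)):x\in U\}
$$
are contained in $X$. Note that $\ell\geq1$ at all nonzero distances between points of $X$.

\subsection{A partition adapted to the system}

\begin{proposition}\label{pr:part}
There are compact subanalytic sets $\emptyset\neq X^0\subseteq\dots\subseteq X^N=X$ and a finite partition of $X$ into subanalytic submanifolds, called sheets, compatible with $H$ and $G$, such that $X^j$ is the union of the sheets of dimension at most $j$. The $0$-dimensional sheets are points, and the union of $X^{j-1}$ with any $j$-dimensional sheet is compact.

Let $T_x$ be the tangent space at $x$ of the sheet through $x$, and $P_x$ the orthogonal projection onto $T_x$. Put $\sigma(x):=\dist(x,X^{j-1})$ if $x\in X^j\setminus X^{j-1}$, $j\geq1$, and $\sigma(x):=1/e$ if $x\in X^0$. There are compact convex symmetric sets $K_x\subseteq T_x$ such that:
\begin{itemize}
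\item[{\bf i)}] $T_x\cap\BB(\sigma(x))\subseteq CK_x$ for all $x\in X$;
\item[{\bf ii)}] $K_y\subseteq K_x+\BB(\|x-y\|)$ for all $x,y\in X$;
\item[{\bf iii)}] $\|(I-P_x)(y-x)\|\leq C\|y-x\|^2/\sigma(x)$ for all $x,y$ in the same sheet.
\end{itemize}
\end{proposition}
\begin{proof}
Put $Z^N:=X$. For $j=N,\dots,1$, given a compact subanalytic set $Z^j$ of dimension at most $j$, proceed as follows. Partition $Z^j$ into cells compatible with $H$ and $G$ (Lemma~\ref{lem:cells}). Take a stratification $\mathcal L_j$ of $X$ (Lemma~\ref{lem:lip}) compatible with a point, with all cells chosen so far, and with their frontiers $\overline S\setminus S$. Let $Z^{j-1}$ be the union of the strata of $\mathcal L_j$ of dimension less than $j$. It contains the cells of $Z^j$ of dimension less than $j$ and the frontiers of the other cells of $Z^j$.

Set $X^j:=Z^0\cup\dots\cup Z^j$. The sheets are the points of $X^0$ and the nonempty sets $S\setminus X^{j-1}$, where $S$ is a $j$-dimensional cell of $Z^j$. They have the properties in the first paragraph of the statement. Define
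$$
K_x:=\{\eta(x):\ \eta:X\to\R^N\text{ is $1$-Lipschitz and }\eta(y)\in T_y\text{ for all }y\in X\}.
$$
These fields vanish on $X^0$, so $K_x$ is compact by the Arzel\`a-Ascoli theorem. Convexity, symmetry and item {\bf ii} are immediate.

Items {\bf i} and {\bf iii} are trivial on $X^0$. Take $x\in X^j\setminus X^{j-1}$, $j\geq 1$, and $v\in T_x$. The stratum of $\mathcal L_j$ through $x$ is contained in the cell of $x$ and not in $Z^{j-1}$, so its tangent space is $T_x$. The field equal to $0$ on $Z^{j-1}$ and to $v$ at $x$ is $\|v\|/\sigma(x)$-Lipschitz. Extend it to $X$ by Lemma~\ref{lem:lip}, and multiply the extension by $y\mapsto\max\{0,1-\|y-x\|/\sigma(x)\}$. The product is $C\|v\|/\sigma(x)$-Lipschitz, equals $v$ at $x$, and vanishes on $X^{j-1}$. It is tangent to each sheet of dimension at least $j$, because such a sheet is open in a cell that is a union of strata of $\mathcal L_j$. This proves {\bf i}.

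In {\bf iii} we may assume that $\|y-x\|/\sigma(x)$ is less than a small constant. Then the path from $x$ to $y$ given by Lemma~\ref{lem:cells} lies in $B[x,\sigma(x)/2]$, hence in the sheet. At each of its points $w$ we have $\sigma(w)\geq\sigma(x)/2$. By {\bf i} and {\bf ii}, unit vectors $\tau\in T_w$ satisfy $\|(I-P_x)\tau\|\leq C\|w-x\|/\sigma(x)$. Integrating along the path gives {\bf iii}.
\end{proof}

We will repeatedly use the following consequence of item {\bf i}:
\begin{equation}\label{eq:absorb}
P_x\big(K_x+\BB(\sigma(x))\big)\subseteq CK_x .
\end{equation}
Number the sheets $S_1,S_2,\ldots$ by nondecreasing dimension. Then each $Y_i:=S_1\cup\dots\cup S_i$ is compact.

\begin{lemma}\label{lem:vel}
Any points $x_1,\dots,x_{2N+2}\in X$ admit vectors $v_a\in T_{x_a}$ such that
$$
\|v_a-v_b-\Psi(x_a-x_b)\|\leq C\|x_a-x_b\|\qquad\text{for all }a,b.
$$
\end{lemma}
\begin{proof}
Let $\Gamma$ be the graph of the continuous subanalytic map $(x_a)_a\mapsto(\dist(x_a,Y_i))_{a,i}$ on the product of $2N+2$ copies of $X$. Apply Lemma~\ref{lem:nc} to $\Gamma$, to the coordinates $\dist(x_a,Y_i)$, and to the components of all differences $x_a-x_b$. Cover the resulting manifold by finitely many compact subsets of charts. Let $u$ be a point of one of them which lies over the given tuple, and move it along the line
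$$
u_p(t):=u_p+t\,u_p\,\ell(|u_p|),
$$
on which vanishing coordinates remain zero.

Let $g=u^\alpha g_0$ be one of our functions, with $g_0$ nonvanishing. If $g(u)=0$, then $g$ vanishes along the line. Otherwise its derivative at $t=0$ is
$$
\dot g=g\Big(\sum_p\alpha_p\ell(|u_p|)+\dot g_0/g_0\Big)=g\big(\ell(|g|)+O(1)\big),
$$
uniformly in $u$. In particular, for small $|t|$ each point $x_a(t)$ belongs to the same sets $Y_i$ as $x_a$, and so stays in its sheet. Hence $v_a:=\dot x_a\in T_{x_a}$. Each component $w_p$ of $w=x_a-x_b$ satisfies $\dot w_p=w_p\ell(|w_p|)+O(|w_p|)=w_p\ell(\|w\|)+O(\|w\|)$, which is the required estimate.
\end{proof}

For $x\in X^j\setminus X^{j-1}$, $j\geq1$, choose a nearest point $\pi x$ in $X^{j-1}$, so that $\|x-\pi x\|=\sigma(x)$. Define $E(x)\in T_x$ recursively by
$$
E:=0\ \text{ on }X^0,\qquad E(x):=P_x\big(E(\pi x)+\Psi(x-\pi x)\big).
$$

\begin{proposition}\label{pr:E}
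For all $x,y\in X$:
\begin{itemize}
\item[{\bf i)}] $E(y)+\Psi(x-y)\in E(x)+C\big(K_x+\BB(\|x-y\|)\big)$;
\item[{\bf ii)}] $E(x)\in C\,\ell(\sigma(x))K_x$.
\end{itemize}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:vel} to the two chains $x,\pi x,\pi^2x,\ldots$ and $y,\pi y,\pi^2y,\ldots$, which end in $X^0$. Write $v(w)$ for the vector attached to a point $w$ of these chains. We claim that $v(w)-E(w)\in CK_w$. On $X^0$ both vectors vanish. Elsewhere,
$$
v(w)-E(w)=P_w\big(v(\pi w)-E(\pi w)+O(\sigma(w))\big),
$$
and $K_{\pi w}\subseteq K_w+\BB(\sigma(w))$. So the claim follows from \eqref{eq:absorb} by induction along the chain. Item {\bf i} now follows from $v(x)=v(y)+\Psi(x-y)+O(\|x-y\|)$ and $K_y\subseteq K_x+\BB(\|x-y\|)$.

For {\bf ii}, we show by induction on the dimension of the sheet that
$$
E(x)\in C\ell(\rho)\big(K_x+\BB(\rho)\big)\qquad\text{for all }0<\rho\leq1/e.
$$
Write $\sigma=\sigma(x)$. Since $\ell$ decreases and $t\ell(t)$ increases on $(0,1/e]$, we have $\|\Psi(x-\pi x)\|=\sigma\ell(\sigma)\leq(\sigma+\rho)\ell(\rho)$. By the induction hypothesis, $E(\pi x)+\Psi(x-\pi x)$ then lies in $C\ell(\rho)(K_x+\BB(\sigma)+\BB(\rho))$, and \eqref{eq:absorb} completes the induction. Now take $\rho=\sigma(x)$, apply $P_x$, and use \eqref{eq:absorb} again.
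\end{proof}

\subsection{The auxiliary function}

Fix a point $z\in X$, called the {\it center}, and put $\Lambda:=\ell(\sigma(z))\geq1$. {\it In what follows, no constant $C$ depends on $z$.}

Let $z\in Y\subseteq X$. A pair of maps $V:Y\to\R$, $\xi:Y\to\R^N$ with $V(z)=0$ is called a {\it jet on $Y$ with constant $a$} if, for all $x,y\in Y$,
\begin{align}
&V(y)\leq V(x)+\langle\xi(x),y-x\rangle+\psi(y-x)+a\Lambda\|y-x\|^2,\label{J1}\\
&\|\xi(x)-\Psi(x-z)\|\leq a\Lambda\|x-z\|,\label{J2}\\
&\xi(x)\in E(x)+a\Lambda K_x.\label{J3}
\end{align}
By \eqref{J1} and \eqref{J2}, $V$ and $\xi$ are bounded. In the next two lemmas, $Y=\{z\}\cup Y_i$, where $Y_0:=\emptyset$, and the constants $C$ may depend on $a$.

\begin{lemma}\label{lem:ext}
Given a jet on $Y$ with constant $a$, there are maps $\tilde V,\tilde\xi$ on $X$ with $\tilde V(z)=0$ that satisfy \eqref{J1} and \eqref{J2} on $X$ with a constant $C$, and such that
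\begin{equation}\label{J3w}
\tilde\xi(p)\in E(p)+C\Lambda\big(K_p+\BB(\dist(p,Y))\big),\qquad p\in X.
\end{equation}
\end{lemma}
\begin{proof}
For $x\in Y$ and $p\in X$ define
\begin{gather*}
Q_x(p):=V(x)+\langle\xi(x),p-x\rangle+\psi(p-x)+(a+1)\Lambda\|p-x\|^2,\\
\tilde V(p):=\inf_{x\in Y}Q_x(p).
\end{gather*}
By \eqref{J1}, $\tilde V=V$ on $Y$. For $p,q\in X$ we have the identity
\begin{multline}\label{eq:Qid}
Q_x(q)=Q_x(p)+\langle\nabla Q_x(p),q-p\rangle+\psi(q-p)\\+(a+1)\Lambda\|q-p\|^2+e_\psi(p-x,q-p).
\end{multline}
Moreover, $\nabla Q_x(p)=\xi(x)+\Psi(p-x)+2(a+1)\Lambda(p-x)$. From \eqref{J3}, Proposition~\ref{pr:part}{\bf ii} and Proposition~\ref{pr:E}{\bf i} we get the first relation below, and from \eqref{J2} and \eqref{eq:quasi} the second:
\begin{gather}
\nabla Q_x(p)\in E(p)+C\Lambda\big(K_p+\BB(\|p-x\|)\big),\label{eq:Q1}\\
\|\nabla Q_x(p)-\Psi(p-z)\|\leq C\Lambda(\|p-x\|+\|x-z\|).\label{eq:Q2}
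\end{gather}

Fix $p\in X$, let $x'$ be a nearest point of $Y$ to $p$, and put $u:=p-x'$, $d:=\|u\|$. We claim that
\begin{equation}\label{eq:near}
x\in Y,\quad Q_x(p)\leq Q_{x'}(p)\quad\Longrightarrow\quad\|p-x\|\leq Cd.
\end{equation}
Put $\rho:=\|x-x'\|$. By \eqref{eq:Qid},
$$
Q_x(p)-Q_{x'}(p)=\big[Q_x(x')-V(x')\big]+\langle\nabla Q_x(x')-\xi(x'),u\rangle+e_\psi(x'-x,u).
$$
The first term is at least $\Lambda\rho^2$, by \eqref{J1}. The third is at least $-3d(\rho+d)$, by \eqref{eq:epsi}. The second is at least $-C\Lambda\rho d$, as we now check. If $x'\neq z$, the sheet through $x'$ is contained in $Y$, so $u$ is orthogonal to $T_{x'}\supseteq K_{x'}$, and we use \eqref{eq:Q1} and \eqref{J3} at $x'$. If $x'=z$, then $\xi(x')=0$, and we use \eqref{eq:Q2} at $z$. Since $\Lambda\geq1$, the hypothesis of \eqref{eq:near} implies $\rho^2\leq C\rho d+3d^2$. Hence $\rho\leq Cd$, which proves the claim.

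Choose $x_\nu\in Y$ with $Q_{x_\nu}(p)\leq Q_{x'}(p)$ and $Q_{x_\nu}(p)\to\tilde V(p)$. Let $\tilde\xi(p)$ be a limit point of the bounded sequence $\nabla Q_{x_\nu}(p)$. Letting $\nu\to\infty$ in $\tilde V(q)\leq Q_{x_\nu}(q)$ and using \eqref{eq:Qid} and \eqref{eq:epsi}, we obtain \eqref{J1}. By \eqref{eq:near}, $\|p-x_\nu\|\leq Cd\leq C\|p-z\|$. So \eqref{eq:Q1} gives \eqref{J3w}, and \eqref{eq:Q2} gives \eqref{J2}.
\end{proof}

\begin{lemma}\label{lem:step}
If there is a jet on $Y$ with constant $a$, then there is a jet on $Y\cup S_{i+1}$ with a constant $C$.
\end{lemma}
\begin{proof}
Take $\tilde V,\tilde\xi$ from Lemma~\ref{lem:ext}. Define $V:=\tilde V$ on $Y\cup S_{i+1}$, $\xi:=\tilde\xi$ on $Y$, and $\xi(x):=P_x\tilde\xi(x)$ for $x\in S_{i+1}\setminus Y$. At points $x\in Y$ the three conditions hold by Lemma~\ref{lem:ext}.

Let $x\in S_{i+1}\setminus Y$ and $d:=\dist(x,Y)$. The set $Y$ contains $z$ and all sheets of smaller dimension, so $d\leq\|x-z\|$ and $d\leq\sigma(x)$. Since $E(x)$ and $K_x$ lie in $T_x$, \eqref{J3w} shows that $w:=\tilde\xi(x)-\xi(x)$ satisfies $\|w\|\leq C\Lambda d$. This gives \eqref{J2}. Projecting \eqref{J3w} and using \eqref{eq:absorb} gives \eqref{J3}.

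For \eqref{J1} it suffices to show that $|\langle w,y-x\rangle|\leq C\Lambda\|y-x\|^2$. If $y\in Y$, this holds because $d\leq\|y-x\|$. If $y\in S_{i+1}$, it holds by Proposition~\ref{pr:part}{\bf iii}, because $w\perp T_x$ and $\|w\|\leq C\Lambda\sigma(x)$.
\end{proof}

\begin{proposition}\label{pr:aux}
For every center $z\in X$ there are $V:U\to\R$ and $\xi:U\to\R^n$ such that, for all $x,x'\in U$ and with $r(x):=\|(x,0)-z\|$:
\begin{itemize}
\item[{\bf i)}] $V(x')\leq V(x)+\langle\xi(x),x'-x\rangle+\psi(x'-x)+C\Lambda\|x'-x\|^2$;
\item[{\bf ii)}] $\|F'(x)\xi(x)-\Psi(F(x))\|\leq C\Lambda\|F(x)\|$;
\item[{\bf iii)}] $|V(x)-\frac12r(x)^2\ell(r(x))|\leq C\Lambda\,r(x)^2$.
\end{itemize}
\end{proposition}
\begin{proof}
By Proposition~\ref{pr:E}{\bf ii}, the pair $V=0$, $\xi=0$ is a jet on $\{z\}$ with a constant $C$. Applying Lemma~\ref{lem:step} once for each sheet, we get a jet on $X$. Restrict it to $H$, which we identify with $U$. For $p=(x,0)$ we have $\xi(p)\in T_p\subseteq\R^n\times\{0\}$, so {\bf i} is \eqref{J1}.

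Let $q=(x,F(x))$. By \eqref{J3}, Proposition~\ref{pr:part}{\bf ii} and Proposition~\ref{pr:E}{\bf i},
$$
\big(\xi(x),\Psi(F(x))\big)=\xi(p)+\Psi(q-p)\in T_q+\BB(C\Lambda\|F(x)\|).
$$
The sheet through $q$ lies in $G$, so the linear map $(u,w)\mapsto F'(x)u-w$ vanishes on $T_q$. Applying this map gives {\bf ii}.

Finally, \eqref{J1} at the point $z$, where $\xi(z)=0$, gives the upper bound for $V$ in {\bf iii}. At the point $p$, with $y=z$, it gives $V(p)\geq\langle\xi(p),p-z\rangle-\psi(p-z)-C\Lambda\|p-z\|^2$. Together with \eqref{J2}, this is the lower bound.
\end{proof}

The factor $\Lambda$ is large when $z$ is close to a sheet of smaller dimension. The next lemma provides a center for which it is harmless.

\begin{lemma}\label{lem:center}
Let $0<\theta<1$. For all sufficiently small $\varepsilon>0$ and all $p\in X$, there are $\rho\in[\varepsilon,\varepsilon^{\theta^N}]$ and $z\in X$ such that $\|p-z\|\leq\rho$ and $\ell(\sigma(z))\leq2\theta\,\ell(\rho)$.
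\end{lemma}
\begin{proof}
Put $\varepsilon_j:=\varepsilon^{\theta^{N-j}}$. Let $j$ be the least index with $\dist(p,X^j)\leq\varepsilon_j$, let $\rho:=\varepsilon_j$, and let $z$ be a nearest point of $X^j$ to $p$. If $j=0$, then $\ell(\sigma(z))=1\leq2\theta\ell(\rho)$ for small $\varepsilon$. If $j\geq1$, then $\dist(z,X^{j-1})\geq\rho^\theta-\rho\geq\rho^{2\theta}$ for small $\varepsilon$. Hence $z\in X^j\setminus X^{j-1}$ and $\sigma(z)\geq\rho^{2\theta}$.
\end{proof}

\subsection{Convergence}

Choose $L\geq1$ such that $\|F(x')-F(x)-F'(x)(x'-x)\|\leq L\|x'-x\|^2$ on $U$. With $V$ as in Proposition~\ref{pr:aux}, define
$$
W(x):=V(x)+\frac{\Theta(\|F(x)\|)}{4L},\qquad\Theta(t):=t(1+\ell(t)).
$$
The function $\Theta$ is nonnegative, increasing and concave on $[0,1]$, and $\Theta'=\ell$. Neither term of $W$ has to decrease along the iterates, but we now show that their sum does when $\ell(\|F\|)/\Lambda$ is large. From here on, constants may depend on $M$.

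\begin{lemma}\label{lem:dec}
Let $x\in U$ with $f:=\|F(x)\|>0$. Let $x_+=x+s$ be obtained from $x$ by \eqref{eq:LM}, with parameter $\mu\geq0$ and multiplier $\|y\|\leq M$. Then $\|s\|^2\leq Mf$. If $x_+\in U$, then
\begin{equation}\label{eq:dec}
W(x_+)-W(x)\leq-\Big(\frac{\ell(f)}{4L}-C\Lambda\Big)\,\omega
\end{equation}
for some number $\omega\geq\min\{f/2,\ f^2/(4\mu)\}$, where $f^2/0:=\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:LM}, $F(x)+F'(x)s=\mu y$ and
$$
h:=\langle y,F(x)\rangle=\|s\|^2+\mu\|y\|^2\leq f\|y\|\leq Mf.
$$
In particular, $t:=\mu\|y\|/f\in[0,1]$. Put $\omega:=h+(1-t)f$. If $t\leq1/2$, then $\omega\geq f/2$, and so $f\|y\|\leq2M\omega$. If $t>1/2$, then $\omega\geq\mu\|y\|^2=tf\|y\|=t^2f^2/\mu$. In both cases $\omega$ has the stated lower bound, and
\begin{equation}\label{eq:fy}
f\|y\|\leq C\omega.
\end{equation}

By Proposition~\ref{pr:aux}{\bf ii},
$$
\langle\xi(x),s\rangle=-\langle F'(x)\xi(x),y\rangle\leq-\ell(f)h+C\Lambda f\|y\|.
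$$
We also have $\|s\|^2\ell(\|s\|)\leq\|s\|^2\ell(f)+f\|s\|$, $\|s\|^2\leq h\leq f\|y\|$ and $\|s\|\leq C\|y\|$. Hence Proposition~\ref{pr:aux}{\bf i} and \eqref{eq:fy} give
$$
V(x_+)-V(x)\leq-\tfrac12\ell(f)h+C\Lambda\omega.
$$
On the other hand, $\|F(x_+)\|\leq tf+Lh$. By the concavity of $\Theta$,
$$
\Theta(\|F(x_+)\|)-\Theta(f)\leq\ell(f)\big(Lh-(1-t)f\big).
$$
Dividing the last inequality by $4L$ and adding it to the previous one yields \eqref{eq:dec}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}.}
Write $f_k:=\|F(x_k)\|$. If $f_k=0$, then $F'(x_k)^Ty_k=0$ and the sequence is constant from then on. So only steps with $f_k>0$ need attention; for the others we put $\omega_k:=0$. Let $C_1$ be at least as large as the constants in Proposition~\ref{pr:aux}{\bf iii} and in \eqref{eq:dec}. Fix $\theta\in(0,1)$ with $64LC_1\theta\leq1$, and put $\gamma:=\theta^N/2$.

We first prove that there is $\beta_1>0$ such that, if $x_0\in B[\bar x,2r_0]$ and $0<f_0\leq\beta_1$, then
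\begin{equation}\label{eq:claim}
\|x_k-x_0\|\leq7f_0^\gamma\quad\text{for all }k,\qquad\sum_k\omega_k\leq Cf_0^{2\gamma},
\end{equation}
where $\omega_k$ is given by Lemma~\ref{lem:dec}. Apply Lemma~\ref{lem:center} with $p=(x_0,0)$ and $\varepsilon=\sqrt{f_0}$. We obtain a center $z$ and a number $\rho$ with
$$
\sqrt{f_0}\leq\rho\leq f_0^\gamma,\qquad r(x_0)\leq\rho,\qquad\Lambda\leq2\theta\ell(\rho).
$$
By the choice of $\theta$,
\begin{equation}\label{eq:gap}
0<t\leq\rho^{1/4}\quad\Longrightarrow\quad C_1\Lambda\leq\frac{\ell(\rho)}{32L}\leq\frac{\ell(t)}{8L}.
\end{equation}
Proposition~\ref{pr:aux}{\bf iii} and $f_0\leq\rho^2$ give $W(x_0)\leq2\rho^2\ell(\rho)$.

We show by induction that $r(x_k)\leq6\rho$ and $W(x_k)\leq W(x_0)$. If this holds for $k$, then $\|x_k-x_0\|\leq7\rho$. Hence $f_k\leq C\rho$ and, by Lemma~\ref{lem:dec}, $\|x_{k+1}-x_k\|\leq C\sqrt\rho$. For small $\beta_1$ it follows that $x_{k+1}\in U$ and that $f_k$ and $r(x_{k+1})$ are at most $\rho^{1/4}$. Then \eqref{eq:dec} and \eqref{eq:gap} give
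\begin{equation}\label{eq:tele}
W(x_{k+1})\leq W(x_k)-\frac{\ell(\rho)}{32L}\,\omega_k,
\end{equation}
while Proposition~\ref{pr:aux}{\bf iii} and \eqref{eq:gap} give
$$
\tfrac1{16}r(x_{k+1})^2\ell(\rho)\leq V(x_{k+1})\leq W(x_{k+1})\leq2\rho^2\ell(\rho).
$$
So $r(x_{k+1})\leq6\rho$, which completes the induction, and $W(x_{k+1})\geq0$. Summing \eqref{eq:tele} gives $\sum_k\omega_k\leq64L\rho^2$. This proves \eqref{eq:claim}.

Now let $x_0\in B[\bar x,r_0]$ and $f_0\leq\beta$. If $\beta$ is small, \eqref{eq:claim} shows that every iterate lies in $B[\bar x,2r_0]$ and has residual at most $\beta_1$. So \eqref{eq:claim} applies with any $x_j$ as the starting point:
$$
\|x_k-x_j\|\leq7f_j^\gamma,\qquad k\geq j.
$$
By {\bf h2}, $f_k^2\leq C\omega_k$, so $\sum_kf_k^2\leq C$. For each $k$ there is therefore $j\leq k$ with $f_j\leq C(k+1)^{-1/2}$. Consequently, $\|x_i-x_k\|\leq C(k+1)^{-\gamma/2}$ for all $i\geq k$. Thus $\{x_k\}$ converges, its limit is a zero because $f_k\to0$, and \eqref{eq:main} holds. If $\mu_k\leq Mf_k$, then $f_k\leq C\omega_k$, and \eqref{eq:sum} follows from \eqref{eq:claim}. \qed

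\section{Divergence under weaker regularization}\label{sec:div}

We now show that the order $\|F\|$ in Remark~\ref{rem:mult} cannot be replaced by any higher power of $\|F\|$.

\begin{theorem}\label{th:div}
Let $\delta>1$ and $c>0$. There are a polynomial map $F:\R^3\to\R^2$ with $F(0)=0$ and an open set $\mathcal O$ with $0\in\overline{\mathcal O}$, on which $F'$ is surjective, with the following property. If $x_0\in\mathcal O$ and $\{x_k\}$ is generated by \eqref{eq:LM} with any parameters
$$
0\leq\mu_k\leq c\|F(x_k)\|^\delta,
$$
then $\{x_k\}$ stays in $\mathcal O$, does not converge, and satisfies $\liminf_k\|F(x_k)\|>0$.
\end{theorem}

In the example, two variables follow an attracting Newton cycle, and the third one, which sets the size of the cycle, is pushed away from zero. For $u=(v,w)\in\R^2$ let
$$
p(u)=(p_1(u),p_2(u)):=(1-v-w+w^2,\ w+12vw+13v^2).
$$
Where $p'$ is invertible, put
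$$
\mathcal N(u):=u-p'(u)^{-1}p(u),\qquad\hat y:=(p'p'^T)^{-1}p,\qquad\chi:=(26p_1+p_2)\Big(\hat y_2-\frac{\hat y_1}{26}\Big).
$$

\begin{lemma}\label{lem:cycle}
There is a nonempty bounded open set $\mathcal V\subset\R^2$ such that $p'$ is invertible and $\chi\geq1/4$ on $\overline{\mathcal V}$, and $\mathcal N(\overline{\mathcal V})\subset\mathcal V$.
\end{lemma}
\begin{proof}
Direct evaluation gives the following table.
$$
\begin{array}{c|ccc}
 &u_0=(0,0)&u_1=(1,0)&u_2=(0,1)\\ \hline
p&(1,0)&(0,13)&(1,1)\\[2pt]
J_i=p'(u_i)&\begin{pmatrix}-1&-1\\0&1\end{pmatrix}&\begin{pmatrix}-1&-1\\26&13\end{pmatrix}&\begin{pmatrix}-1&1\\12&1\end{pmatrix}\\[10pt]
\mathcal N&u_1&u_2&u_0\\
\hat y&(1,1)&(3,2/13)&(12/13,1/13)\\
\chi&25&1/2&189/169
\end{array}
$$
Since $p$ is quadratic, $D_i:=\mathcal N'(u_i)=-J_i^{-1}(J_{i+1}-J_i)$, with indices modulo $3$. We find
$$
D_0=\begin{pmatrix}1\\-1\end{pmatrix}(26\ \ 12),\quad D_1\begin{pmatrix}1\\-1\end{pmatrix}=\frac2{13}\begin{pmatrix}14\\-27\end{pmatrix},\quad D_2\begin{pmatrix}14\\-27\end{pmatrix}=\frac1{13}\begin{pmatrix}222\\-480\end{pmatrix}.
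$$
Hence $D_2D_1D_0$ has the eigenvalues $0$ and $2(26\cdot222-12\cdot480)/169=24/169$. The cycle is therefore attracting, and it has arbitrarily small neighborhoods $\mathcal V$ with $\mathcal N(\overline{\mathcal V})\subset\mathcal V$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:div}.}
Fix an integer $d\geq2$ with $2d(\delta-1)\geq3$, and let $\varepsilon>0$ be small. For $x=(s,u)\in\R\times\R^2$ put
$$
\eta:=\varepsilon s,\qquad\rho:=\eta^d,\qquad a:=s^2/2-s,\qquad\Phi(x):=\rho^2p(u/\rho).
$$
Since $p$ is quadratic, $\Phi$ is a polynomial map. Define
$$
F(x):=A(s)\Phi(x),\qquad A(s):=\begin{pmatrix}26&1\\26a&a+\eta\end{pmatrix},
$$
and $\mathcal O:=\{(s,u):0<s<2,\ \hat u:=u/\rho\in\mathcal V\}$. Clearly $F(0)=0$ and $0\in\overline{\mathcal O}$. Below, $p$, $p'$, $\hat y$ and $\chi$ are evaluated at $\hat u$. All estimates are uniform on $\mathcal O$, with constants independent of $\varepsilon$.

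We have $\|A\|\leq C$, $\|A^{-1}\|\leq C/\eta$ and $A^{-1}(0,1)^T=\eta^{-1}(-1/26,1)^T$. Also,
\begin{gather*}
A'(s)\Phi=\rho^2\big(0,\ (s-1)(26p_1+p_2)+\varepsilon p_2\big)^T,\\
\partial_s\Phi=O(\rho^2/s)=O(\varepsilon\rho^2/\eta),\qquad\partial_u\Phi=\rho p'.
\end{gather*}
Hence $F'=A\,[\,g\ \ \rho p'\,]$, where the column $g$ is
$$
g=\frac{\rho^2}{\eta}\Big[(s-1)(26p_1+p_2)\begin{pmatrix}-1/26\\1\end{pmatrix}+O(\varepsilon)\Big].
$$
In particular, $F'$ is surjective on $\mathcal O$.

Consider a step \eqref{eq:LM} from $x\in\mathcal O$ with $0\leq\mu\leq c\|F(x)\|^\delta\leq C\rho^{2\delta}$. The vector $\tilde y:=A^Ty$ solves
$$
\big(p'p'^T+\rho^{-2}gg^T+\mu\rho^{-2}A^{-1}A^{-T}\big)\tilde y=p.
$$
The second and third matrices are $O(\eta^{2d-2})$ and $O(\eta^{2d(\delta-1)-2})$, so both are $O(\varepsilon)$. Therefore $\tilde y=\hat y+O(\varepsilon)$, and the step is
\begin{align}
s_+-s&=-\langle g,\tilde y\rangle=\frac{\rho^2}{\eta}\big[(1-s)\chi+O(\varepsilon)\big],\label{eq:ds}\\
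u_+-u&=-\rho p'^T\tilde y=-\rho\big[p'^{-1}p+O(\varepsilon)\big].\label{eq:du}
\end{align}
Since $\rho^2/(\eta s)=\varepsilon\eta^{2d-2}$, we get $s_+/s=1+O(\varepsilon)$. Thus $\rho_+/\rho=1+O(\varepsilon)$ and $\hat u_+=\mathcal N(\hat u)+O(\varepsilon)$.

For small $\varepsilon$, Lemma~\ref{lem:cycle} now gives $\hat u_+\in\mathcal V$. Moreover, $|s_+-s|\leq s/4$ and, by \eqref{eq:ds},
$$
s_+-s\geq(\varepsilon s)^{2d-1}/16\ \text{ if }s\leq1/2,\qquad s_+<s\ \text{ if }s\geq3/2.
$$
So $\mathcal O$ is invariant, every sequence reaches $\{s>1/2\}$ after finitely many steps, and from then on it stays in $\{s\geq3/8\}$. There, $\|F\|$ is bounded away from zero, because $p\neq0$ on $\overline{\mathcal V}$. By \eqref{eq:du}, so are the lengths of the steps. \qed

\begin{remark}
In this example $\|F\|\geq\rho^2/C$ and $\|F'\|\leq C\rho$ on $\mathcal O$. Hence $\|F'^TF\|\leq\|F\|^{5/4}$ for small $\varepsilon$, and the common rule $\mu_k=\|F'(x_k)^TF(x_k)\|$ can fail as well. Furthermore, $\|y_k\|\leq C/\eta\leq C\|F(x_k)\|^{-1/(2d)}$, and $d$ can be taken arbitrarily large. So {\bf h1} cannot be weakened to a bound by any negative power of the residual.
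\end{remark}

\section{Special cases}\label{sec:ec}

We turn to particular choices of the parameter. A sequence that reaches a zero is continued as a constant sequence.

\subsection{Convergence result for the Levenberg-Marquardt method}

Call a method {\it locally convergent} at a zero $\bar x$ if, from every starting point in some neighborhood of $\bar x$, it converges to a zero.

\begin{theorem}\label{th:LM}
Let $c>0$ and $\delta\geq0$. The method \eqref{eq:LM} with $\mu_k=c\|F(x_k)\|^\delta$ is locally convergent at every zero of every real analytic system if and only if $\delta\leq1$. For $\delta\leq1$ and $x_0$ near a zero, it satisfies \eqref{eq:main}. For $\delta=1$ it also satisfies \eqref{eq:sum}.
\end{theorem}
\begin{proof}
Let $\delta\leq1$, and restrict $F$ to a neighborhood of the zero on which $\|F\|\leq1$. There, $\mu_k\leq c$ and $\|y_k\|\leq\|F(x_k)\|^{1-\delta}/c\leq1/c$. So Theorem~\ref{th:main} applies with $M=\max\{c,1/c\}$. For $\delta>1$, use Theorem~\ref{th:div}.
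\end{proof}

For $F(x)=x$ the order of convergence is $1+\delta$. In view of \cite{FY}, $\delta=1$ is therefore the only exponent that is locally convergent for all analytic systems and also quadratically convergent under the local error bound.

\subsection{Convergence result for the modified Gauss-Newton method}

Nesterov's method \cite{Nesterov} is
\begin{equation}\label{eq:nest}
x_{k+1}=x_k+\operatorname*{argmin}_s\Big\{\|F(x_k)+F'(x_k)s\|+\frac c2\|s\|^2\Big\}.
\end{equation}
Its usual analysis takes $c$ large enough for the model to majorize the residual at the new point. Near the zeros of an analytic system this is unnecessary.

\begin{corollary}
Let $F$ be analytic, $D\subset\Omega$ compact, and $c>0$ arbitrary. If $x_0\in D$ and $\|F(x_0)\|$ is small enough, then \eqref{eq:nest} converges to a zero and satisfies \eqref{eq:main} and \eqref{eq:sum}.
\end{corollary}
\begin{proof}
Let $s$ be the step and $R:=F(x_k)+F'(x_k)s$, so that $\|R\|\leq\|F(x_k)\|$. By optimality, $cs=-F'(x_k)^T\nu$ for some $\nu$ with $\|\nu\|\leq1$ and $R=\|R\|\nu$. Thus \eqref{eq:LM} holds with $y_k=\nu/c$ and $\mu_k=c\|R\|$. Apply Theorem~\ref{th:main} on a neighborhood of $D$ where $F$ is bounded.
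\end{proof}

\subsection{Convergence result for surjective derivatives}

For surjective derivatives, Kantorovich-type theorems such as those in \cite{GO} apply when $\|F'(x_0)^\dagger\|\,\|F'(x_0)^\dagger F(x_0)\|$ times the Lipschitz constant of $F'$ is at most $1/2$. For analytic systems with small initial residual, any bound on this product suffices if it holds along the sequence.

\begin{corollary}
Let $F$ be analytic, $D\subset\Omega$ compact, and $M>0$. There is $\beta>0$ with the following property. Let $\{x_k\}$ be a Gauss-Newton sequence with $x_0\in D$ and $\|F(x_0)\|\leq\beta$. Suppose that, whenever $F(x_k)\neq0$, the derivative $F'(x_k)$ is surjective and
$$
\|F'(x_k)^\dagger\|\,\|F'(x_k)^\dagger F(x_k)\|\leq M.
$$
Then $\{x_k\}$ converges to a zero and satisfies \eqref{eq:main} and \eqref{eq:sum}.
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:main} with $\mu_k=0$ and $y_k=(F'(x_k)^\dagger)^TF'(x_k)^\dagger F(x_k)$.
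\end{proof}

\subsection{Convergence result under H\"aussler's condition}

We finally return to the class \eqref{eq:haus}, in which the residual at a solution need not vanish.

\begin{theorem}
Let $F$ be analytic, let $\bar x$ be a local minimizer of $\|F\|$, and let $c>0$. If $F(\bar x)\neq0$, suppose that \eqref{eq:haus} holds near $\bar x$ with $\kappa<1$. Then, for every $x_0$ close enough to $\bar x$, the method \eqref{eq:LM} with $\mu_k=c\|F(x_k)\|$ converges to a local minimizer $x_*$ of $\|F\|$ with $\|F(x_*)\|=\|F(\bar x)\|$. No condition on the rank of $F'$ is needed.
\end{theorem}
\begin{proof}
If $F(\bar x)=0$, use Theorem~\ref{th:LM}. Otherwise the method turns out to be a descent method. Put $R:=F(\bar x)$, $\phi:=\frac12\|F\|^2-\frac12\|R\|^2$ and $J:=F'(\bar x)$. Then $J^TR=0$ and $\nabla^2\phi(\bar x)=Q+S$, where $Q:=J^TJ$ and $S:=\nabla^2\langle R,F\rangle(\bar x)$.

Taking $x=\bar x$ and $y=\bar x+tv$ in \eqref{eq:haus} gives $\|F'(y)^\dagger R\|\leq\kappa t\|v\|$ for small $t>0$. Divide the identity $F'(y)^TR=F'(y)^TF'(y)F'(y)^\dagger R$ by $t$, and let $t\to0$ along a suitable sequence. We obtain $Sv=Qw$ for some $w$ with $\|w\|\leq\kappa\|v\|$. Hence the image of $S$ lies in that of $Q$, and $\|Q^\dagger S\|\leq\kappa$. The symmetric matrix $(Q^\dagger)^{1/2}S(Q^\dagger)^{1/2}$ has the same eigenvalues as $Q^\dagger S$, so $S\preceq\kappa Q\preceq Q$.

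Near $\bar x$ we have $\mu_k\geq c\|R\|$, and the step $s_k$ satisfies $\nabla\phi(x_k)=-(F'(x_k)^TF'(x_k)+\mu_kI)s_k$. So $\|s_k\|$ is comparable to $\|\nabla\phi(x_k)\|$. By Taylor's formula, with $o(1)\to0$ as $x_k\to\bar x$,
$$
\phi(x_k)-\phi(x_{k+1})=\tfrac12\langle(Q-S)s_k,s_k\rangle+(\mu_k+o(1))\|s_k\|^2\geq C^{-1}\|s_k\|\,\|\nabla\phi(x_k)\|.
$$
We conclude as in \cite{AMA}. The \L ojasiewicz inequality states that $\phi^\vartheta\leq C\|\nabla\phi\|$ near $\bar x$, for some $0<\vartheta<1$. It gives
$$
\|s_k\|\leq C\big(\phi(x_k)^{1-\vartheta}-\phi(x_{k+1})^{1-\vartheta}\big).
$$
By induction, the sequence has length at most $C\phi(x_0)^{1-\vartheta}$ and stays near $\bar x$. Its limit is a critical point of $\phi$, so $\phi(x_*)=0$ by the same inequality. Since $\phi\geq0$ near $\bar x$, the point $x_*$ is a local minimizer.
\end{proof}

\section{Final remarks}

For analytic systems, regularization of the order of the residual is enough for local convergence of the Gauss-Newton method at an arbitrary zero, and no higher power of the residual is enough for all systems. The constants $\beta$, $\gamma$ and $C_0$ in Theorem~\ref{th:main} come from stratification and resolution of singularities, and we have no explicit bounds for them. In this respect the theorem differs from Kantorovich-type results, and it would be useful to estimate them for polynomial systems. In Theorem~\ref{th:div} the degree of the system grows as $\delta$ approaches $1$. We do not know whether each individual analytic system admits an exponent $\delta>1$ for which the method is locally convergent at a given zero.

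\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AAFV} M. Ahookhosh, F. J. Arag\'on Artacho, R. M. T. Fleming and P. T. Vuong, Local convergence of the Levenberg-Marquardt method under H\"older metric subregularity, Adv. Comput. Math. 45 (2019), 2771--2806.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.

\bibitem{BP} J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016), 442--465.

\bibitem{CS} E. Chzhen and S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.

\bibitem{DK} J.-P. Dedieu and M.-H. Kim, Newton's method for analytic systems of equations with constant rank derivatives, J. Complexity 18 (2002), 187--209.

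\bibitem{FY} J.-Y. Fan and Y.-X. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, Computing 74 (2005), 23--39.

\bibitem{Fef} C. Fefferman, A generalized sharp Whitney theorem for jets, Rev. Mat. Iberoam. 21 (2005), 577--688.

\bibitem{FIS} A. Fischer, A. F. Izmailov and M. V. Solodov, The Levenberg-Marquardt method: an overview of modern convergence theories and more, Comput. Optim. Appl. 89 (2024), 33--67.

\bibitem{GO} M. L. N. Gon\c calves and P. R. Oliveira, Convergence of the Gauss-Newton method for a special class of systems of equations under a majorant condition, Optimization, doi:10.1080/02331934.2013.778854; arXiv:1206.4103.

\bibitem{Hanke} M. Hanke, A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems, Inverse Problems 13 (1997), 79--95.

\bibitem{Haussler} W. M. H\"aussler, A Kantorovich-type convergence analysis for the Gauss-Newton-method, Numer. Math. 48 (1986), 119--125.

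\bibitem{KP} N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979), 1--30.

\bibitem{KKM} B. Kirchheim, E. Kopeck\'a and S. M\"uller, Do projections stay close together?, J. Math. Anal. Appl. 350 (2009), 859--871.

\bibitem{Kur} K. Kurdyka, On a subanalytic stratification satisfying a Whitney property with exponent 1, in Real Algebraic Geometry (Rennes, 1991), Lecture Notes in Math. 1524, Springer, 1992, 316--322.

\bibitem{LS} L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.

\bibitem{LHW} C. Li, N. Hu and J. Wang, Convergence behavior of Gauss-Newton's method and extensions of the Smale point estimate theory, J. Complexity 26 (2010), 268--295.

\bibitem{MOT} N. Marumo, T. Okuno and A. Takeda, Majorization-minimization-based Levenberg-Marquardt method for constrained nonlinear least squares, Comput. Optim. Appl. 84 (2023), 833--874.

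\bibitem{Mos} T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

\bibitem{Nesterov} Yu. Nesterov, Modified Gauss-Newton scheme with worst case guarantees for global performance, Optim. Methods Softw. 22 (2007), 469--483.

\bibitem{NV} N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures, Ann. Sci. \'Ec. Norm. Sup\'er. (4) 49 (2016), 399--421.

\bibitem{Par88} A. Parusi\'nski, Lipschitz properties of semi-analytic sets, Ann. Inst. Fourier 38 (1988), no. 4, 189--213.

\bibitem{Par94} A. Parusi\'nski, Lipschitz stratification of subanalytic sets, Ann. Sci. \'Ec. Norm. Sup\'er. (4) 27 (1994), 661--696.

\bibitem{YF} N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, in Topics in Numerical Analysis, Comput. Suppl. 15, Springer, 2001, 239--249.

\bibitem{Zeng} Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.

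\end{thebibliography}

\end{document}
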